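# Trimming as a Shift: A Short Proof of the Data-Driven Ordering Rule for the Single-Item Newsvendor

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas and Thiele choose orders by maximizing the average profit over the worst historical scenarios. We give self-contained proofs of their convex reformulation and of their closed-form order for one item and one period. For linear costs, with positive underage and overage costs and a nonnegative shortage penalty, we show that: (a) discarding the best scenarios amounts to shifting an index, (b) the trimmed problem is therefore a risk-neutral newsvendor problem on explicit data, and (c) a weighted average of two ranked demands is an optimal order. The original statement rounds this average up to an observed demand, and a three-point example shows that the rounding must be removed. The new simplification concerns the rule with shortage costs. For the reformulation and the classical special case, our proofs are the known direct ones.

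## 1 Introduction

A newsvendor who has observed $N$ demands can evaluate an order by computing the $N$ profits it would have earned, discarding the largest ones and averaging the rest. Bertsimas and Thiele [2] obtain two main results for this criterion. The first is a convex reformulation [2, Theorem 2.2]. The second is a formula for the optimal order in terms of the ranked demands. They state it for the classical model [2, Theorem 3.1] and, more generally, for the model with holding and shortage costs [2, Theorem 4.1].

The reformulation is the sample version of the formula of Rockafellar and Uryasev [9] for conditional value-at-risk, and it also appears in Ogryczak and Tamir [8]. It is proved in [2] by linear programming duality, but a direct verification is folklore. Embrechts and Wang [5] and Chakrabarty and Swamy [4] discuss other forms of the same formula.

The ordering rule is harder. With a shortage cost, both low and high demands are harmful, so the worst scenarios depend on the order. Bertsimas and Thiele show that these scenarios form two tails of the sample, compute a slope from the size of one tail, and locate the optimum by an exchange argument. Gotoh and Takano [7] obtained the corresponding rule for a known distribution, as a weighted average of two quantiles. Their proof, as we recall it, assumes an invertible distribution function, optimizes jointly over the order and an auxiliary threshold, distinguishes three cases and solves first-order conditions. Fichtinger [6] treats shortage costs under spectral risk measures. Besbes and Rieger [3] note that the rule without a shortage penalty holds for discrete demand.

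Our argument evaluates the objective for all orders at once, without locating the worst scenarios. This note contains the following:

1. A counting lemma that turns the trimmed problem into an untrimmed one and so yields the ordering rule. We have not seen this proof elsewhere, and it is the simplest we know. The weighted-average formula itself is due to Gotoh and Takano.

2. A correction. Theorem 4.1 of [2] is false as printed. We give a counterexample and prove a corrected form of all three parts, for every sample size and trimming factor, with ties allowed.

3. Proofs of Theorems 2.2 and 3.1 of [2] at full strength, for which we claim no novelty. If either of these alone is taken as the main theorem of [2], then we match the simplest proof known to us but do not improve on it.

The fixed-cost, multi-item and multi-period policies of [2] are not considered.

**Structure of the paper:** Section 2 contains the lemma and the reformulation. Section 3 solves the classical model. Section 4 treats shortage costs, first for samples and then for nonnegative demand with finite mean. Section 5 concludes. Theorems 2.2, 3.1 and 4.1 are numbered as in [2].

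## 2 The Data-Driven Framework

We first study the trimming of a list of numbers (Section 2.1), and then the resulting optimization problem (Section 2.2).

### 2.1 One-Sided Trimming

Given $N$ observations and a trimming factor $\alpha\in[0,1]$, let

$$n=\lfloor N(1-\alpha)+\alpha\rfloor,\qquad r=N-n$$

be the numbers of scenarios kept and discarded. The number $n$ is denoted $N_\alpha$ in [2], and we use only that $1\le n\le N$. We write $x_{(1)}\le\dots\le x_{(N)}$ for the ranked entries of a list, and $(x)^+=\max(0,x)$.

**Lemma 2.1 (Trimming as a shift)** *Let $a_1\le\dots\le a_N$ and $b_1\ge\dots\ge b_N$. Deleting the $r$ largest entries of the list $\min(a_k,b_k)$, $k=1,\dots,N$, leaves, up to order, the list*

$$\min(a_k,b_{k+r}),\qquad k=1,\dots,n.$$

**Proof:** Fix a level $z$. There are $i,j\in\{0,\dots,N\}$ such that $a_k>z$ exactly for $k>i$, and $b_k>z$ exactly for $k\le j$. The original list thus has $(j-i)^+$ entries above $z$, of which $(j-i-r)^+$ survive the deletion. The shifted list exceeds $z$ exactly for $i<k\le j-r$, which also gives $(j-i-r)^+$ entries. Two finite lists with equally many entries above every level agree up to order. □

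**Remark:** For $r=N/2$, this is an instance of the splitting step in Batcher's bitonic sorter [1]. The fact that the best scenarios are consecutive in the ranked sample is used in [2], and is familiar from univariate least trimmed squares [10].

### 2.2 The Convex Reformulation

Let $\pi(\mathbf Q,\mathbf d_k)$ be the profit of the order vector $\mathbf Q$ in scenario $k$, and let $\mathcal Q$ be the set of feasible orders. The data-driven problem is

$$\max_{\mathbf Q\in\mathcal Q}\ F(\mathbf Q),\qquad F(\mathbf Q)=\frac1n\sum_{k=1}^{n}\pi(\mathbf Q,\mathbf d_\cdot)_{(k)}. \tag{1}$$

**Theorem 2.2 (Reformulation)**

*(a) Problem (1) has the same optimal value and the same optimal orders as*

$$\begin{aligned}
\max\quad&\phi+\frac1n\sum_{k=1}^N\psi_k\\
\text{s.t.}\quad&\phi+\psi_k\le\pi(\mathbf Q,\mathbf d_k),\quad \psi_k\le0,\quad\forall k,\\
&\mathbf Q\in\mathcal Q.
\end{aligned}\tag{2}$$

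*(b) If $\mathcal Q$ is convex and $\pi$ is concave in $\mathbf Q$, then (2) is a convex problem. If moreover $\mathcal Q$ is a polyhedron and $\pi$ is piecewise linear in $\mathbf Q$, then (2) is a linear program.*

**Proof:** (a) Fix $\mathbf Q$, and label the scenarios so that their profits satisfy $x_1\le\dots\le x_N$. For every feasible $(\phi,\psi)$,

$$n\phi+\sum_{k=1}^N\psi_k\ \le\ \sum_{k=1}^n(\phi+\psi_k)\ \le\ \sum_{k=1}^n x_k=nF(\mathbf Q).$$

The feasible choice $\phi=x_n$, $\psi_k=\min(0,x_k-x_n)$ gives equality throughout.

(b) The objective is linear, and concavity of $\pi$ makes the feasible set convex. A concave piecewise linear profit is a minimum of finitely many affine functions, so its constraint splits into finitely many linear inequalities. □

## 3 The Classical Newsvendor Problem

A single item is bought at unit cost $c>0$, sold at price $p$ and salvaged at price $s$. The observed demands $d_1,\dots,d_N$ are nonnegative, and an order $Q\ge0$ earns

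$$\pi(Q,D)=(p-c)Q+(p-s)\min(0,D-Q).$$

**Theorem 3.1 (Optimal order)** *If $s<c<p$, the smallest optimal order in (1) is*

$$Q^*=d_{(j)},\qquad j=\left\lceil\frac{p-c}{p-s}\,n\right\rceil .$$

**Proof:** The profit is nondecreasing in $D$, so the $n$ smallest demands give the $n$ smallest profits. Hence $F$ equals

$$G(Q)=uQ+\frac wn\sum_{k=1}^n\min(0,e_k-Q) \tag{3}$$

with $u=p-c$, $w=p-s$ and $e_k=d_{(k)}$.

For any $0<u<w$ and $e_1\le\dots\le e_n$, the function $G$ is continuous and piecewise linear, with right slope $u-\frac wn\,|\{k:e_k\le Q\}|$. This slope is positive exactly when $Q<e_{\lceil nu/w\rceil}$. Therefore

$$e_{\lceil nu/w\rceil}\ \text{ is the smallest maximizer of } G. \tag{4}$$

□

**Remarks:**

- In terms of the markup $m=p/c-1$ and the discount $t=1-s/c$ used in [2], the ratio $(p-c)/(p-s)$ is $m/(m+t)$.
- If $nu/w$ is not an integer, the slope never vanishes and the maximizer is unique.

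## 4 Extensions

We now reduce the model with holding and shortage costs to the function (3) (Section 4.1), and then apply the same argument to a demand distribution (Section 4.2).

### 4.1 Holding and Shortage Costs

Let $h^+$ and $h^-$ be the unit holding and shortage costs. We assume

$$p>c,\qquad c+h^+>0,\qquad h^-\ge0, \tag{5}$$

and set

$$u=p-c+h^-,\qquad w=p+h^++h^-,\qquad \theta=h^-/w.$$

Then $0<u<w$ and $0\le\theta<1$. The profit is

$$\begin{aligned}
\pi(Q,D)&=uQ+w\min(0,D-Q)-h^-D\\
&=\min\big\{(w-h^-)D-(w-u)Q,\ \ uQ-h^-D\big\}.
\end{aligned}\tag{6}$$

The classical model is the case $h^+=-s$, $h^-=0$.

**Theorem 4.1 (Optimal order with shortage cost)** *Assume (5) and $d_k\ge0$ for all $k$. Let $M=\lceil nu/w\rceil$ and*

$$e_k=(1-\theta)\,d_{(k)}+\theta\,d_{(k+r)},\qquad k=1,\dots,n.$$

*(a) The optimal orders are those of the linear program*

$$\begin{aligned}
\max\quad&uQ+\phi+\frac1n\sum_{k=1}^N\psi_k\\
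\text{s.t.}\quad&\phi+\psi_k-wZ_k\le-h^-d_k,\quad Z_k+Q\le d_k,\quad\forall k,\\
&Z_k\le0,\quad\psi_k\le0,\quad\forall k,\qquad Q\ge0.
\end{aligned}$$

*(b) For every $Q$,*

$$F(Q)=uQ+\frac wn\sum_{k=1}^n\min(0,e_k-Q)-\frac{h^-}{n}\sum_{k=1}^{n}d_{(k+r)}. \tag{7}$$

*The smallest optimal order is*

$$Q^*=e_M=\frac{p+h^+}{p+h^++h^-}\,d_{(M)}+\frac{h^-}{p+h^++h^-}\,d_{(N-n+M)}. \tag{8}$$

*(c) Rank the scenarios by demand. Form $S$ by deleting ranks $M+1,\dots,M+r$, and $S'$ by deleting ranks $M,\dots,M+r-1$. Both are sets of $n$ worst scenarios at $Q^*$, and*

$$Q^*=(1-\theta)\,d^{S}_{(M)}+\theta\,d^{S'}_{(M)},$$

*where $d^S_{(M)}$ denotes the $M$-th smallest demand in $S$.*

**Proof:** (a) Since $w>0$, a feasible $Z_k$ exists exactly when $\phi+\psi_k\le w\min(0,d_k-Q)-h^-d_k$. Renaming $\phi+uQ$ as $\phi$ gives (2).

(b) By (6), the profit at demand $d_{(k)}$ is $\min(a_k,b_k)$, where

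$$a_k=(w-h^-)d_{(k)}-(w-u)Q,\qquad b_k=uQ-h^-d_{(k)}.$$

The $a_k$ are nondecreasing and the $b_k$ are nonincreasing. Since $a_k-b_{k+r}=w(e_k-Q)$, Lemma 2.1 shows that the $n$ smallest profits are

$$\min(a_k,b_{k+r})=b_{k+r}+w\min(0,e_k-Q),\qquad k=1,\dots,n.$$

Averaging gives (7), which is (3) plus a constant. As $0\le e_1\le\dots\le e_n$, statement (4) gives (8).

(c) At $Q=e_M$, the numbers $a_M$ and $b_{M+r}$ have a common value $v$. By monotonicity, $\min(a_k,b_k)$ is at most $v$ for $k\le M$ and for $k\ge M+r$, and at least $v$ for $M\le k\le M+r$. Either deletion therefore removes $r$ largest profits. Finally, $d^S_{(M)}=d_{(M)}$ and $d^{S'}_{(M)}=d_{(M+r)}$. □

**Remarks:**

- The proof of (b) uses only Lemma 2.1 and the slope computation (4). It needs no reformulation, auxiliary decision variable, exchange argument or case distinction.
- Identity (7) says that the trimmed criterion ranks all orders exactly as a risk-neutral newsvendor with sample $e_1,\dots,e_n$ would.
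- The recourse model of [2], with a second purchase price $c'\in(c,p)$, corresponds to $h^+=-s$ and $h^-=c'-p<0$, so (8) does not apply. Its profit is nondecreasing in $D$, and the proof of Theorem 3.1 gives $Q^*=d_{(j)}$ with $j=\lceil n(c'-c)/(c'-s)\rceil$.

**Comparison with the statement of Bertsimas and Thiele:** Theorem 4.1 of [2] asserts that the optimal order is an observed demand. It identifies this demand both as the smallest observation not below the average in (8) and as the $M$-th smallest demand among the worst scenarios. When $h^-=0$ or $d_{(M)}=d_{(M+r)}$, in particular when nothing is trimmed, these assertions follow from our theorem with the set $S$.

In general they fail. Take $p=2$, $c=1$, $h^+=1$ and $h^-=3$, so that $\pi(Q,D)=Q-3|Q-D|$. Take the demands $17,19,23$ and $\alpha=3/4$, so that $n=1$. Directly from the definition,

$$F(Q)=Q-3\max\big(|Q-17|,\,|Q-23|\big)=Q-9-3|Q-20|.$$

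The unique optimum is $Q=20$, with value $11$, in agreement with (8). The three observed demands give the values $-1$, $7$ and $5$. The rule in [2] selects $23$, which is not optimal even among the observations. The proof there takes the breakpoints of $F$ to be observed demands, whereas (7) shows that they are the $e_k$.

### 4.2 General Demand Distributions

Replacing counts by lengths gives the formula of Gotoh and Takano [7], with no continuity or invertibility assumption. Write $q_y(X)=\inf\{x:P(X\le x)\ge y\}$ for $0<y<1$.

**Theorem 4.2 (Optimal order for a distribution)** *Assume (5), let $D\ge0$ have finite mean, and let $0\le\alpha<1$. Put*

$$e(y)=(1-\theta)\,q_y(D)+\theta\,q_{y+\alpha}(D),\qquad y^*=(1-\alpha)\,u/w.$$

*Then $Q^*=e(y^*)$ maximizes $\frac1{1-\alpha}\int_0^{1-\alpha}q_y(\pi(Q,D))\,dy$ over $Q\ge0$.*

**Proof:** Let $a(y)$ and $b(y)$ be the two arguments of the last minimum in (6), evaluated at the demand $q_y(D)$. For a level $z$, the sets $\{a>z\}$ and $\{b>z\}$ are, up to endpoints, intervals $(i,1)$ and $(0,j)$ with $i,j\in[0,1]$. Hence $P(\pi(Q,D)>z)=(j-i)^+$.

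On $(0,1-\alpha)$, each of the functions $q_y(\pi(Q,D))$ and $\min(a(y),b(y+\alpha))$ therefore exceeds $z$ on a set of length $(j-i-\alpha)^+$. As this holds for every $z$, they have the same integral. Moreover,

$$\min(a(y),b(y+\alpha))=uQ+w\min(0,e(y)-Q)-h^-q_{y+\alpha}(D).$$

Since $(1-\alpha)u=wy^*$, the integral equals, up to a finite term independent of $Q$,

$$w\int_0^{y^*}\min(Q,e(y))\,dy+w\int_{y^*}^{1-\alpha}\min(0,e(y)-Q)\,dy.$$

The function $e$ is nondecreasing, so $Q=e(y^*)$ maximizes both integrands pointwise. □

## 5 Conclusions

Under assumption (5), the newsvendor's profit is the minimum of a nondecreasing and a nonincreasing function of demand. Discarding the $r$ best scenarios shifts the second function by $r$ ranks. The trimmed problem is then an ordinary sample-average problem, and its critical fractile gives the corrected rule of Bertsimas and Thiele. The argument depends on demand being one-dimensional. For general profits, the reformulation of Theorem 2.2 applies, with its standard direct proof.
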